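# Uniqueness properties of spherical maxima on convex plane domains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain, and let $X=W^{1,2}_0(\Omega)$, with $\|u\|^2=\int_\Omega|\nabla u|^2$. Given a function $f$, put $F(t)=\int_0^tf$ and, for $r>0$,
$$J(u)=\int_\Omega F(u)\,dx,\qquad S_r=\{u\in X:\|u\|^2=r\},\qquad \gamma(r)=\sup_{S_r}J .$$

Schechter and Tintarev [13] used the maxima of $J$ on $S_r$ to solve
$$-\Delta u=\lambda f(u)\ \text{ in }\Omega,\qquad u_{|\partial\Omega}=0. \tag{$P_\lambda$}$$
Their theory gives a continuous branch of solutions wherever these maxima are unique. Ricceri [12] proved uniqueness for $r$ in an initial interval, when $f$ is Lipschitzian and $f(0)\ne0$. The maxima he finds are global minima of $\frac12\|u\|^2-\lambda J(u)$. When $f(t)/t$ is strictly increasing, no spherical maximum is of this kind.

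Here we prove uniqueness on *every* sphere. We assume that $\Omega$ is convex, that $f\ge0$ is regular in the sense of $(f_1)$ below, and that $tf(t)/F(t)$ is non-increasing. If $\partial\Omega$ is also smooth with positive curvature, we show that every positive solution of $(P_\lambda)$ is one of these maxima. In that case the method of [13] finds all positive solutions.

If $f(t)/t$ is decreasing, positive solutions are unique on any smooth bounded domain [4]. Beyond this case, the uniqueness theory on balls commonly assumes that $tf'(t)/f(t)$ is non-increasing ([9], [11]), which for positive $f$ implies our condition. On general convex plane domains, the results known to us concern $f(t)=t^p$. The positive maximum is unique by Lin [10] and Brasco–Franzina [3]. The positive solution is unique by the recent papers of Chen, Luo, Peng, Zhong and Zhou [5] (smooth convex domains) and of Bartolucci, Cosentino, Dutta and Thizy [1] (all bounded convex domains).

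From [1] and [5] we take the idea of comparing a solution with a model having the same boundary flux, through an index argument that goes back to Gálvez and Mira [6]. Their models are the dilates of a ground state. For a general $f$ there is no scaling invariance, and Lin's theorem is not available. We replace both by an inequality for the linearized equation (Proposition 2), which is the main new ingredient.

The general result is Theorem 1. We apply it to the uniqueness of positive solutions (Theorem 2) and to a Brunn–Minkowski inequality for $\gamma$ (Theorem 3).

## 2. The main result

We always assume the following.

$(f_1)$ The function $f:\mathbb R\to[0,+\infty[$ is locally Lipschitzian and constant in $]-\infty,0]$. For some $\ell\in\,]0,+\infty]$ and $\alpha\in\,]0,1[$, one has $f\in C^{1,\alpha}_{\rm loc}([0,\ell[)$, $f>0$ in $]0,\ell[$ and $f=0$ in $[\ell,+\infty[$.

$(f_2)$ The function $tf(t)/F(t)$ is non-increasing in $]0,+\infty[$.

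By $(f_2)$, $f$ has polynomial growth, so $J$ is $C^1$ and sequentially weakly continuous. An *oval* is a bounded convex plane domain whose boundary is $C^{3,\alpha}$ and has positive curvature.

**THEOREM 1.** - *Assume $(f_1)$ and $(f_2)$, and let $\Omega\subset\mathbb R^2$ be a bounded convex domain. Then:*

$(i)$ *for every $r>0$, $J_{|S_r}$ has a unique global maximum $u_r$; the function $\gamma$ is $C^1$, and $u_r$ is a positive solution of $(P_{\lambda_r})$, where $\lambda_r=1/(2\gamma'(r))$.*

*If $\Omega$ is an oval, then also:*

$(ii)$ *if $\lambda>0$ and $u\in S_r$ is a positive solution of $(P_\lambda)$, then $(\lambda,u)=(\lambda_r,u_r)$;*

$(iii)$ *the map $r\to(\lambda_r,u_r)$ is $C^1$, and $\int_\Omega(|\nabla v|^2-\lambda_rf'(u_r)v^2)>0$ for every nonzero $v\in X$ orthogonal to $u_r$.*

Besides standard elliptic theory, we use the similarity principle [14] in the following form.

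**THEOREM A.** - *Let $\Omega\subset\mathbb C$ be an oval, let $Z\in C^1(\overline\Omega,\mathbb C)$ satisfy $|\bar\partial Z|\le C|Z|$, and let $\chi$ be a real Hölder function on $\partial\Omega$. Then there is $w\in C^0(\overline\Omega,\mathbb C)$ such that $e^wZ$ is holomorphic in $\Omega$ and ${\rm Im}\,w=\chi$ on $\partial\Omega$.*

### Notation

Up to Proposition 8, a *solution* is a pair $(\Omega,u)$, where $\Omega$ is an oval and $u$ is a positive solution of $(P_1)$. Then $u\in C^{3,\alpha}(\overline\Omega)$, $M:=\max u<\ell$, and $\nabla u\neq0$ on $\partial\Omega$. Put $E=\|u\|^2=\int_\Omega uf(u)$ and $J=J(u)$. Functions on nearby domains are compared after pulling them back to a fixed domain.

Let $g=|\nabla u|$ and $P=\frac12g^2+F(u)$. Where $g\ne0$, write
$$\nu=-\nabla u/g=(\cos\theta,\sin\theta),\qquad \tau=(-\sin\theta,\cos\theta).$$
The subscripts $\nu,\tau$ denote directional derivatives. Taking the divergence and the curl of $g\nu$, we get
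$$g_\nu+g\theta_\tau=f(u),\qquad g_\tau=g\theta_\nu,\qquad \nabla P=g^2(\theta_\nu\tau-\theta_\tau\nu). \tag{1}$$
Hence
$${\rm div}(g^{-2}\nabla P)=0,\qquad {\rm div}(g^2\nabla\theta)=0. \tag{2}$$
On $\partial\Omega$, $\theta_\tau$ is the curvature, so $P_\nu<0$. By the maximum principle, $P$ attains its maximum at a critical point of $u$. Thus
$$P\le F(M). \tag{3}$$
If $u$ has only one critical point, the minimum of $P$ is attained on $\partial\Omega$.

We parametrize $\partial\Omega$ by $\theta$, and use primes for $\theta$-derivatives of boundary functions. Let $h=x\cdot\nu$ be the support function and $\rho=h+h''$ the radius of curvature. The *flux* of the solution is $m=\frac12g^2\rho$. Pohozaev's identity gives
$$\int mh\,d\theta=2J,\qquad \int m\nu\,d\theta=0 . \tag{4}$$
So $m$ belongs to the convex cone $\mathcal P$ of positive functions in $C^{1,\alpha}(S^1)$ that satisfy the second equality.

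Let $L=-\Delta-f'(u)$. A *Jacobi field* is a function $z\in C^2(\overline\Omega)$ with $Lz=0$; no boundary condition is imposed. The fields $a\cdot\nabla u$, with $a\in\mathbb R^2$, are called *trivial*. For any $z\in C^2(\overline\Omega)$, put $\phi=z/g$, $\Phi=(z,\nabla u)$ and
$$W_z=\det(\Phi,\partial_1\Phi,\partial_2\Phi)=z\det D^2u+\nabla z\cdot\nabla P .$$
Since $L(ge^{i\theta})=0$ and $\nabla g\cdot\nabla P=-g\det D^2u$, where $g\neq0$ we have
$$-gLz={\rm div}(g^2\nabla\phi)+g^2|\nabla\theta|^2\phi,\qquad W_z=g\nabla\phi\cdot\nabla P. \tag{5}$$
On $\partial\Omega$, put
$$Nz=\frac{\rho^2}{g}W_z+\frac{g^2}2(\phi+\phi'')=-g^2\rho\,\phi_\nu+\frac12(g^2\phi')'+\frac12g^2\phi. \tag{6}$$

Along a $C^1$ family of solutions, the derivative of $u$ at fixed $x$ is a Jacobi field $z$. The boundary point with a given normal moves with velocity $\phi\nu+\phi'\tau$. So, at fixed $\theta$,
$$\dot h=\phi,\qquad \dot g=\rho g^{-2}W_z,\qquad \dot m=Nz. \tag{7}$$

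Trivial fields have $W_z=0$ and $Nz=0$. Conversely, *a Jacobi field with $W_z=\phi+\phi''=0$ on $\partial\Omega$ is trivial*. Indeed, after subtracting a trivial field it has zero Cauchy data, and unique continuation applies.

For $z=g\phi$ and $y=g\psi$, define the symmetric form
$$Q(z,y)=\int_\Omega(\nabla z\cdot\nabla y-f'(u)zy)-\int_{\partial\Omega}gg_\nu\phi\psi\,ds+\frac12\int g^2(\phi'\psi'-\phi\psi)\,d\theta .$$
The function $d=-x\cdot\nabla u$ satisfies $Ld=-2f(u)$ and $Nd=-m$. Integration by parts gives
$$Q(z,y)=\int_\Omega yLz-\int\psi Nz\,d\theta,\qquad Q(d,y)=-2\int_\Omega f(u)y+\int m\psi\,d\theta. \tag{8}$$
In particular, $Q(d,d)=-2J$.

For a Jacobi field $z$, put $\dot J=\int_\Omega f(u)z$ and $\dot E=\int_\Omega(f(u)+uf'(u))z$. Along a family of solutions these are the derivatives of $J$ and $E$. Green's formula for $z$ and $u$, and the equality $Q(z,d)=Q(d,z)$, give
$$2\dot J-\dot E=2\int m\phi\,d\theta,\qquad 2\dot J+\dot E=2\int hNz\,d\theta. \tag{9}$$
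Since the origin is arbitrary, $\int\nu Nz\,d\theta=0$.

### The basic inequality

Apart from the growth of $f$, condition $(f_2)$ enters the proof of Theorem 1 only through the next statement.

**PROPOSITION 1.** - *Let $0<M<\ell$. Let $c=c(M)>0$ be the number for which $b(s)=csf(s)-F(s)$ satisfies*
$$\int_0^M\frac{b(s)\,ds}{\sqrt{F(M)-F(s)}}=0 .$$
*Let $t>0$ and $F(t)<P\le F(M)$, and put $q(s)=\sqrt{2(P-F(s))}$. Then*
$$D(P,t):=\int_0^tb(s)\left(\frac1{q(s)}+\frac{3q(t)^4}{q(s)^5}\right)ds\ge0 .$$

PROOF. The function $\eta(s)=F(s)/(sf(s))$ is non-decreasing in $]0,\ell[$. Equivalently, $\log F^{-1}(y)$ is a convex function of $\log y$. By Hölder's inequality, the function
$$\Gamma(y)=\int_0^1F^{-1}(y\sigma)(1-\sigma)^{-1/2}d\sigma$$
has the same property. A change of variable shows that $c(M)=y\Gamma'(y)/\Gamma(y)$ at $y=F(M)$. So $c(\cdot)$ is non-decreasing. Since $D$ increases with $c$, we may assume that $P=F(M)$.

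Put $w=q-q(t)^4q^{-3}$. Consider the positive measures $d\mu=-sw'(s)ds$ on $]0,t[$ and $d\mu_0=-sq'(s)ds$ on $]0,M[$. The number $c$ is the mean of $\eta$ with respect to $\mu_0$, and $D=\int(c-\eta)d\mu$.

Let $0<\sigma<t$. Since $-w'\ge-q'$, we have $\mu(]0,\sigma[)\ge\mu_0(]0,\sigma[)$. On the other hand,
$$\mu(]\sigma,t[)=\sigma w(\sigma)+\int_\sigma^tw\le\sigma q(\sigma)+\int_\sigma^Mq=\mu_0(]\sigma,M[).$$
So, after normalization to unit mass, every upper tail of $\mu$ is at most that of $\mu_0$. The $\mu$-mean of $\eta$ is therefore at most $c$. $\triangle$

**PROPOSITION 2.** - *Let $(\Omega,u)$ be a solution with a single critical point, which is nondegenerate. Let $z$ be a Jacobi field with $W_z\ge0$. Then*
$$\dot J\ge c(M)\,\dot E .$$
*If, moreover, $z$ is nontrivial and $Nz=\sigma m$ with $\sigma\in\mathbb R$, then $\sigma>0$.*

PROOF. Put $B(P,t)=\int_0^tb(s)q(s)^{-1}ds$. At $(P,t)=(P(x),u(x))$ we have
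$$B_t=b/g,\qquad B_{Pt}=-b/g^3,\qquad B+g^4B_{PP}=D.$$
Away from the critical point, consider the vector field
$$V=b\phi\,\nu-B\phi\,g^{-2}\nabla P-g^2B_P\nabla\phi .$$
By (1), (2) and (5), the divergences of its three terms, with their signs, are
$$-b'z+b\phi_\nu+b\phi\theta_\tau,$$
$$-Bg^{-3}W_z-B_Pg^2|\nabla\theta|^2\phi-b\phi\theta_\tau,$$
$$B_Pg^2|\nabla\theta|^2\phi-gB_{PP}W_z-b\phi_\nu .$$
Therefore
$${\rm div}\,V=-b'(u)z-g^{-3}DW_z .$$

We check that $V\cdot\nu$ is bounded near the critical point. Put $e=b/f$. Integrating by parts on $[M/2,t]$, we get $B=A-e(t)q(t)$, where
$$A(P,t)=B(P,M/2)+e(M/2)q(M/2)+\int_{M/2}^te'q\,ds .$$
Near $(F(M),M)$, in the region $P\ge F(t)$, the first derivatives of $A$ are bounded. Also $A(F(M),M)=0$, by the choice of $c$. By nondegeneracy, $M-u$ and $F(M)-P$ are $O(g^2)$, so $A=O(g^2)$. Since $\theta_\tau$ and $\phi$ are $O(g^{-1})$ and $\phi_\nu=O(g^{-2})$, (1) gives
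$$V\cdot\nu=e(u)z_\nu+A\theta_\tau\phi-g^2A_P\phi_\nu=O(1).$$

Now integrate ${\rm div}\,V$ over $\{t<u<t_1\}$ and let $t_1\to M$. By (3) and Proposition 1,
$$\int_{\{u>t\}}b'(u)z\,dx+\int_{\{u=t\}}V\cdot\nu\,ds\le0\quad\text{whenever }W_z\ge0\text{ in }\{u>t\}. \tag{10}$$
For $t=0$ the second integral vanishes, and we get $c\dot E-\dot J\le0$.

Suppose that $Nz=\sigma m$. By (4), $m$ is the radius of curvature of a closed convex curve. So there is $k>0$ with $k+k''=m$. By (6), $\phi+\phi''=\sigma\rho-2\rho^2g^{-3}W_z$. Then (9) gives
$$\dot E=\sigma\int hm\,d\theta-\int k(\phi+\phi'')\,d\theta=2\int k\rho^2g^{-3}W_z\,d\theta\ge0 . \tag{11}$$
Hence $4\sigma J=2\dot J+\dot E\ge(1+2c)\dot E\ge0$. If $\sigma=0$, then $\dot E=0$. In that case $W_z=\phi+\phi''=0$ on $\partial\Omega$, and $z$ is trivial. $\triangle$

### Solutions with prescribed flux

We call a solution *regular* if it has a single critical point and admits a Jacobi field with $W_z>0$ in $\overline\Omega$ and $Nz>0$. The critical point is then nondegenerate, because $W_z=z\det D^2u$ there.

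**PROPOSITION 3.** - *Every radial solution on a disc is regular.*

PROOF. Write $R=|x|$. The origin is the only critical point, and it is nondegenerate. Let $z$ be the radial Jacobi field with $z(0)=1$. Then $W_z(0)>0$ and $W_z=-g^3\phi_R/R$. Since $Nz$ and $m$ are constant, by Proposition 2 it suffices to prove that $W_z$ has no zero in $\overline\Omega$.

Suppose that $R$ is its first zero. There $\phi_R=0$ and $\phi_{RR}\ge0$, while $\phi_{RR}=-\phi/R^2$ by (5). Since $\phi$ and $\phi_R$ cannot both vanish, $\phi(R)<0$. Green's formula on the disc of radius $R$, applied to $z,u$ and to $z,d$, gives
$$\int(f(u)-uf'(u))z=2\pi R(ug_R+g^2)\phi,\qquad \int f(u)z=\pi Rg^2\phi .$$
Also $\int V\cdot\nu\,ds=2\pi(Rb+B)\phi$. So (10) reads $(cug+B-RP)\phi\le0$. We reach a contradiction by showing that
$$cug+B<RP\quad\text{for all }R>0. \tag{12}$$

This is clear on $\partial\Omega$. Inside $\Omega$, let $S$, $T$, $Y$ be the integrals over $[0,u(R)]$ of $q$, $q^{-1}$, $q^{-3}$, with $P=P(R)$. Integration by parts gives
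$$cug+B=(c+\tfrac12)S-PT.$$
So (12) says that $\omega:=P(R+T)/S>c+\frac12$. Both sides of (12) tend to $0$ as $R\to0$, hence $\omega\to c+\frac12$.

We have $P_R=-g^2/R<0$, $S_R=(R+T)P_R$ and $(R+T)_R=-YP_R$. Therefore
$$\omega_R=\frac{P_R}P\left(\omega-\omega^2-\frac{P^2Y}S\right).$$
Since $q^2<2P$, we have $P^2Y/S>\frac14\ge\omega-\omega^2$. Thus $\omega_R>0$, and (12) follows. $\triangle$

**PROPOSITION 4.** - *Let solutions $(\Omega_n,u_n)$ converge in $C^3$ to a solution $(\Omega,u)$. Let Jacobi fields $z_n$, with $W_{z_n}>0$, converge in $C^2$ to a nontrivial Jacobi field $z$. Then $W_z>0$ in $\Omega$. If $Nz>0$, then $W_z>0$ in $\overline\Omega$.*

PROOF. In a collar of $\partial\Omega$ we have $\theta_\tau>0$. By (1), $(P,\theta)$ are orthogonal local coordinates there, and $\overline\Omega$ is given by $P\ge P_0(\theta)$. Write $\phi=\Psi(P,\theta)$. By (2) and (5),
$$W_z=g|\nabla P|^2\Psi_P,\qquad (g^4\Psi_P)_P+\Psi_{\theta\theta}+\Psi=0 .$$
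Suppose that the nonnegative function $\Psi_P$ vanishes at a boundary point. There $\Psi_{PP}\ge0$ and $\Psi_{P\theta}+P_0'\Psi_{PP}=0$, so
$$\phi+\phi''=-(g^4+P_0'^2)\Psi_{PP}\le0. \tag{13}$$
By (6), this is impossible if $Nz>0$.

Differentiating the equation in $P$, we see that $\Psi_P$ is a weak solution of a linear elliptic equation. By Harnack's inequality, it is positive in the open collar or vanishes there identically. In the second case, (13) shows that $z$ is trivial. So $W_z>0$ in the open collar.

To reach the rest of $\Omega$, we use an analogue of the minimum principle for Jacobians of harmonic maps. Let $\Delta\Phi=-p\Phi$, with $p$ a smooth scalar function, and let $W=\det(\Phi,\Phi_1,\Phi_2)>0$. Differentiation gives
$$\Delta W=-pW+4\det(\Phi,\Phi_{11},\Phi_{12}).$$
Modulo $\Phi$, write $\Phi_{11}=a_1\Phi_1+a_2\Phi_2$ and $\Phi_{12}=a_3\Phi_1+a_4\Phi_2$. Then $\nabla\log W=(a_1+a_4,\,a_3-a_2)$, and
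$$\Delta\log W=-p-(a_1-a_4)^2-(a_2+a_3)^2\le-p .$$
By smoothing $p$ on small discs, the inequality holds weakly for Hölder continuous $p$.

So $\log W_{z_n}-C|x|^2$ is superharmonic, with $C$ independent of $n$. Apply the minimum principle inside a closed curve running along the collar, and let $n\to\infty$. $\triangle$

**PROPOSITION 5.** - *Let $z$ be a Jacobi field of a regular solution. If $Nz>0$, then $W_z>0$ in $\overline\Omega$. If $Nz=0$, then $z$ is trivial.*

PROOF. Let $z_0$ be the field in the definition of regularity, and suppose that $Nz>0$. The set of $s\in[0,1]$ for which $W_{(1-s)z_0+sz}>0$ in $\overline\Omega$ is open and contains $0$. It is closed by Proposition 4. So it contains $1$.

If $Nz=0$, the first part gives $W_{z_0}+sW_z>0$ for all $s\in\mathbb R$. Hence $W_z=0$, and then $\phi+\phi''=0$ by (6). $\triangle$

Fix $\beta\in\,]0,\alpha[$.

**PROPOSITION 6.** - *There is a family $(\Omega_m,u_m)$, $m\in\mathcal P$, of regular solutions with flux $m$ and critical point $0$. It is $C^1$ in $m$ for the $C^{2,\beta}$ topology and continuous for the $C^{3,\beta}$ topology. It is radial when $m$ is constant.*

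PROOF. *Local continuation.* The operator
$$(L,N):C^{2,\beta}(\overline\Omega)\to C^\beta(\overline\Omega)\times C^\beta(S^1)$$
is a compact perturbation of the isomorphism $z\to(-\Delta z,\frac12g^2(\phi''-\phi))$. So it is Fredholm of index $0$.

At a regular solution with critical point $0$, consider the operator
$$(z,a)\to(Lz,\ Nz-a\cdot\nu,\ \nabla z(0)),\qquad a\in\mathbb R^2. \tag{14}$$
If $(z,a)$ is in its kernel, then $a=0$, since $\int\nu Nz\,d\theta=0$. Next, $z$ is trivial by Proposition 5. Finally $z=0$, since $D^2u(0)$ is invertible. So (14) is an isomorphism.

Describe nearby domains by their radial functions in $C^{2,\beta}$. Then (14) is the linearization of the system
$$-\Delta u=f(u),\qquad \tfrac12g^2\rho=m(\theta)+a\cdot\nu,\qquad \nabla u(0)=0,$$
where $u$ vanishes on the unknown boundary. The implicit function theorem solves this system uniquely for nearby $m\in\mathcal P$, and (4) forces $a=0$.

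The boundary equation and Schauder's estimates give local $C^{3,\alpha}$ bounds, hence continuity in $C^{3,\beta}$. The Jacobi field with $Nz=m$ and $\nabla z(0)=0$ varies continuously. By Proposition 5, the nearby solutions are regular.

*Continuation along a segment.* Let regular solutions be continued along a compact segment $m_s$ of $\mathcal P$, for $s<s_0$. We have $|\dot m|\le Cm$ and $h>0$. By (4), (7) and (9),
$$|\dot E+2\dot J|\le4CJ.$$
So $E+2J$ stays between two positive constants.

By (4), the perimeters $\int h\,d\theta$ are bounded. The bound on $E$ and the growth of $f$ then bound $M$. By (3), they also bound $g$ and the curvature $g^2/(2m)$. Hence $u$ is bounded in $C^{1,\alpha}$ and the curvature is bounded in $C^\alpha$. So $(\Omega,u)$ is bounded in $C^{2,\alpha}$.

Any limit as $s\to s_0$ is nonzero. Therefore it is positive, and it satisfies $M<\ell$ and, by Hopf's lemma, $g>0$ on the boundary. Its boundary thus has positive curvature. One more application of Schauder's estimates shows that it is a solution, and that a sequence $s_n\to s_0$ gives convergence in $C^{3,\beta}$.

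Choose Jacobi fields $z_n$ with $Nz_n=\sigma_nm_{s_n}$ and $\sigma_n>0$. Normalize them to be $L^2$-orthogonal to the trivial fields and to have norm $1$ in $C^2$. By (6), the $\sigma_n$ are bounded, and then the $z_n$ are bounded in $C^{2,\beta}$. A subsequence converges in $C^2$ to a nontrivial $z$ with $Nz=\sigma m_{s_0}$.

By Propositions 5 and 4, $W_z>0$ in $\Omega$. So all critical points of the limit are nondegenerate, and hence there is only one. Proposition 2 gives $\sigma>0$, and Proposition 4 shows that the limit is regular. Thus the continuation covers the whole segment.

*The family.* Radial solutions exist. Indeed, for $u(0)\in\,]0,\ell[$, the function $Ru_R$ is negative and decreasing, so $u$ reaches $0$. Start from one of them, which is regular by Proposition 3, and continue along the segments issuing from its flux. By local uniqueness and the compactness of the segments, the resulting family coincides locally with the branches found in the first step. Uniqueness of the continuation also gives rotational invariance when $m$ is constant. $\triangle$

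**PROPOSITION 7.** - *Every solution with flux $m$ is a translate of $(\Omega_m,u_m)$.*

PROOF. *A foliation.* Put
$$\mathcal H=\{(t,p)\in[0,\ell[\,\times\mathbb R^2:\ 0<\tfrac12|p|^2+F(t)<\sup F\}.$$
For $\sigma>0$ and $x\in\overline{\Omega}_{\sigma m}$, let
$$\Pi(\sigma,x)=(u_{\sigma m}(x),\nabla u_{\sigma m}(x))\in\mathcal H.$$
The Jacobian of $\Pi$ is $W_z$, where $z=\partial_\sigma u_{\sigma m}$. Since $Nz=m$, it is positive by Proposition 5. Moreover, $\Pi$ sends exactly the boundary points to $\{t=0\}$. We show that $\Pi$ is proper.

As $z(0)>0$, the maximum of $u_{\sigma m}$ increases with $\sigma$. Suppose that it does not tend to $0$ as $\sigma\to0$. The gradient bound (3) then keeps $J$ away from $0$. But $\sigma\,\partial_\sigma(E+2J)=4J$, so $E+2J$ would become negative. Hence $\max P\to0$ as $\sigma\to0$.

Next we show that $\min P\to\sup F$ as $\sigma\to+\infty$. The minimum is attained on the boundary. By (7) and Proposition 5, increasing the flux increases $g(\theta)$. So it suffices to consider constant fluxes tending to $+\infty$.

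Suppose that $g\uparrow g_*$, with $\frac12g_*^2<\sup F$. Then the radii tend to $+\infty$. The radial profiles, seen from the boundary, converge to a non-decreasing solution on $[0,+\infty[$ of
$$U''+f(U)=0,\qquad U(0)=0,\qquad U'(0)=g_*.$$
This is impossible, since $U'$ changes sign when $F(U)$ reaches $\frac12g_*^2$.

So $\Pi$ is a covering map. Its domain is connected and $\mathcal H$ is simply connected, so $\Pi$ is a diffeomorphism. We can therefore define a $C^1$ matrix function on $\mathcal H$ by
$$H(\Pi(\sigma,x))=D^2u_{\sigma m}(x).$$

*The comparison.* This step follows [1] and [5]. Let $(\Omega,u)$ have flux $m$. By (3), $(u,\nabla u)$ takes its values in $\mathcal H$. The matrix $T=D^2u-H(u,\nabla u)$ is symmetric, trace-free and $C^1$ in $\overline\Omega$.

The expression $\partial_kT_{ij}-\partial_jT_{ik}$ is affine in $D^2u$, with coefficients depending on $(u,\nabla u)$. It vanishes when $D^2u=H(u,\nabla u)$, because it vanishes for each $u_{\sigma m}$. Hence $Z=T_{11}-iT_{12}$ satisfies $|\bar\partial Z|\le C|Z|$.

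Let $G(\sigma,\theta)$ be the boundary value of $|\nabla u_{\sigma m}|$, so that $G_\sigma>0$. Define $\sigma(\theta)$ by $G(\sigma(\theta),\theta)=g(\theta)$, and put $\xi=1-1/\sigma$. At the point with normal angle $\theta$, the oval $\Omega_{\sigma m}$ has radius of curvature $\sigma\rho$. Using $D^2u(\tau,\tau)=-g/\rho$ and $D^2u(\nu,\tau)=-g'/\rho$, we obtain
$$\rho\,e^{2i\theta}Z=g\xi+i\,(G_\theta\xi+\sigma^2G_\sigma\xi')\quad\text{on }\partial\Omega. \tag{15}$$

Assume $0\in\Omega$ and write $\zeta=x_1+ix_2$. Apply Theorem A with $\chi=2\theta-2\arg\zeta$. The function $K=\zeta^2e^wZ$ is holomorphic and vanishes at $0$. On $\partial\Omega$ it is a positive multiple of (15).

The curve $K(\partial\Omega)$ meets the positive imaginary axis only where $\xi=0$ and $\xi'>0$. These crossings are isolated, and each goes from left to right. So, for all but countably many $\varepsilon>0$, the winding number of the curve about $i\varepsilon$ is defined and is at most $0$. If $K\not\equiv0$, then $K$ is open and takes the value $i\varepsilon$ for all small $\varepsilon$. This contradicts the argument principle.

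Hence $\xi=0$. The two solutions then have the same $\rho$ and the same $g$ on the boundary. After a translation they have the same domain and the same Cauchy data, so they coincide. $\triangle$

**PROPOSITION 8.** - *For every solution and every nonzero $v\in W_0^{1,2}(\Omega)$,*
$$\int_\Omega(|\nabla v|^2-f'(u)v^2)+\frac2J\left(\int_\Omega f(u)v\right)^2>0 .$$

PROOF. We argue by continuity, as in Hilbert's proof of Minkowski's inequality. Consider $Q$ on the space of functions in $W^{1,2}(\Omega)$ whose trace is in $W^{1,2}(\partial\Omega)$. It is the sum of a coercive form and a compact one.

By (8), an element of its kernel annihilates the range of $(L,N)$. By Propositions 7 and 5, this range has codimension $2$. So the kernel consists of the trivial fields. The negative index of $Q$ is thus locally constant in $m$. Since $\mathcal P$ is connected, we may compute it at a radial solution.

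There, radial functions are $Q$-orthogonal to functions with zero mean on every circle centred at $0$. If $z$ is of the second kind and vanishes near $0$, Wirtinger's inequality gives
$$Q(z,z)=\int_\Omega g^2(|\nabla\phi|^2-R^{-2}\phi^2)+\frac12\int g^2(\phi'^2-\phi^2)\,d\theta\ge0 .$$
By density, this holds for all $z$ of that kind.

Let $z_0=g\phi_0$ be the Jacobi field of Proposition 3. Since $\phi_0$ is strictly decreasing, it has at most one zero. For radial $w$,
$$Q(z_0w,z_0w)=\int_\Omega z_0^2|\nabla w|^2-\int\phi_0w^2Nz_0\,d\theta .$$
If $\phi_0$ has a zero, then $\phi_0\le0$ on $\partial\Omega$, and $Q\ge0$ on the radial functions vanishing at that zero. Otherwise, $Q\ge0$ on the radial functions vanishing on $\partial\Omega$. In both cases the index is at most $1$.

For any solution, $Q(d,d)=-2J<0$. So $Q$ is nonnegative on the $Q$-orthogonal complement of $d$, and vanishes there only at trivial fields. Apply this to
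$$y=v-\frac{Q(d,v)}{Q(d,d)}\,d.$$
By (8), $Q(y,y)$ is the expression in the statement. Since $h,\cos\theta,\sin\theta$ are linearly independent, $y$ is trivial only if $v=0$. $\triangle$

### Proof of Theorem 1

The functional $J$ attains a positive maximum on the ball $\{\|u\|^2\le r\}$. Also, $J'(w)\ne0$ whenever $J(w)>0$. So every local maximum on the ball with $J>0$ lies on $S_r$ and is a positive solution of $(P_\lambda)$, with
$$\lambda=r\Big/\int_\Omega wf(w). \tag{16}$$

*The case of an oval.* Let $u$ be a positive solution of $(P_\lambda)$. Dilation by $\sqrt\lambda$ turns it into a solution of $(P_1)$ with the same norm. By Proposition 8, for $v\in X\setminus\{0\}$,
$$\int_\Omega(|\nabla v|^2-\lambda f'(u)v^2)+\frac{2\lambda}{J(u)}\left(\int_\Omega f(u)v\right)^2>0. \tag{17}$$
Hence the linear system
$$-\Delta v-\lambda f'(u)v=\mu f(u),\qquad \int_\Omega f(u)v=0 \tag{18}$$
has only the zero solution $(v,\mu)\in X\times\mathbb R$. By the implicit function theorem, $(\lambda,u)$ has a unique $C^1$ local continuation when $r=\|u\|^2$ and the domain vary.

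Assume $0\in\Omega$. Join $\Omega$ to the unit disc through the ovals with support functions $h_s=(1-s)h+s$, and continue $(\lambda,u)$ with $r$ fixed. Since $\dot u=g\dot h$ on the boundary, differentiating $\|u_s\|^2=r$ gives
$$2\lambda\frac{d}{ds}J(u_s)=\int g^2\rho\,\dot h\,d\theta.$$
Together with Pohozaev's identity, this yields
$$\frac d{ds}\log J(u_s)=2\,\frac{\int m_s\dot h\,d\theta}{\int m_sh_s\,d\theta}, \tag{19}$$
where $m_s$ is the flux of the dilated solution.

The right-hand side is bounded, so no weak limit of the $u_s$ is zero. By (16), $\lambda_s$ stays in a compact subset of $]0,+\infty[$. Elliptic estimates then allow us to continue up to $s=1$. By local uniqueness, distinct pairs $(\lambda,u)$ remain distinct.

On the disc, positive solutions are radial [7]. By Proposition 7, their dilates are the solutions $u_m$ with $m$ constant. By (11), $E$ is strictly increasing along this family. So the disc, and hence $\Omega$, carries at most one pair $(\lambda,u)$ with $u\in S_r$ a positive solution.

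This proves $(ii)$ and the uniqueness in $(i)$. Assertion $(iii)$ follows from (17) and the local continuation.

*The general case.* Take ovals $\Omega_n\supset\Omega$ converging to $\Omega$ in the Hausdorff distance, and extend functions by zero. Weak compactness gives the following fact.

$(*)$ If $w_n\in W^{1,2}_0(\Omega_n)$, $\|w_n\|^2\le r$ and $\liminf J(w_n)\ge\gamma(r)$, then a subsequence converges strongly to a maximum of $J_{|S_r}$.

Let $u$ be a limit of the maxima $u_n$ on $\Omega_n$. By (16) and (3), the multipliers converge and the convergence is uniform. As before, $\max u<\ell$. So $u$ satisfies (17) with $\ge$ in place of $>$.

We claim that (18) still has only the zero solution. Suppose that $(v,\mu)$ solves it, with $v\ne0$. Then $v$ minimizes the nonnegative form in (17), so $\mu=0$. The function $v$ changes sign, and the linearized operator has at most one negative eigenvalue. So $v$ is a second eigenfunction and has exactly two nodal domains. We can now use the argument of [10] and [3].

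Since $\Omega$ is convex, $u$ and $v$ are Lipschitzian and belong to $W^{2,2}(\Omega)$ (see [8]). The tensor
$$\nabla u\otimes\nabla v+\nabla v\otimes\nabla u-(\nabla u\cdot\nabla v-\lambda f(u)v)I$$
is divergence-free, and its trace $2\lambda f(u)v$ has zero integral. Thus, with $\nu$ the outer normal,
$$\int_{\partial\Omega}\big((\sigma x+a)\cdot\nu\big)\,u_\nu v_\nu\,ds=0\qquad\text{for all }(\sigma,a)\in\mathbb R\times\mathbb R^2. \tag{20}$$

Almost every boundary point has an interior tangent disc, so $u_\nu<0$ almost everywhere. Almost every point where $v_\nu<0$ is accessible from $\{v>0\}$, and almost every point where $v_\nu>0$ is accessible from $\{v<0\}$. By Jordan's theorem, $\partial\Omega$ splits into two arcs, with $v_\nu\ge0$ almost everywhere on one and $v_\nu\le0$ almost everywhere on the other.

With $0\in\Omega$, the points $\nu/(x\cdot\nu)$ run in order along the boundary of the polar body of $\Omega$. Take the line through two points corresponding to the ends of the arcs, or a supporting line if these points coincide. Its equation gives $(\sigma,a)\neq0$ for which the integrand in (20) has one sign. So the integrand vanishes almost everywhere.

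The factor $(\sigma x+a)\cdot\nu$ does not vanish almost everywhere, and $\nu$ is continuous outside a countable set. Hence $v_\nu=0$ almost everywhere on some open arc. Extending $v$ by zero across that arc and using unique continuation, we get $v=0$. This proves the claim.

It follows that $u$ is isolated among the maxima. Otherwise, let maxima $w_j\neq u$ converge to $u$; the convergence is then uniform. By (16), their multipliers differ from $\lambda$ by $O(\|w_j-u\|_{L^2})$. So a subsequence of $(w_j-u)/\|w_j-u\|_{L^2}$ converges to a nonzero solution of (18).

Suppose now that $w\ne u$ is another maximum. Choose $r_1<r$ so close to $r$ that every maximum $v\ne u$ satisfies $\langle v,u\rangle<r_1$. Let $w_n$ maximize $J$ on the weakly compact set
$$\{v\in W^{1,2}_0(\Omega_n):\ \|v\|^2\le r,\ \langle v,u\rangle\le r_1\}.$$
This set contains $w$. By $(*)$, $\langle w_n,u\rangle<r_1$ for large $n$. So $w_n$ is a local maximum on the ball, hence a positive solution with $\|w_n\|^2=r$. It differs from $u_n$, since $\langle u_n,u\rangle\to r$. This contradicts $(ii)$ on $\Omega_n$.

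Finally, uniqueness and compactness make $r\to u_r$ continuous. Differentiating $\gamma(r)=\max_{\|v\|=1}J(\sqrt r\,v)$, we obtain $\gamma'(r)=J'(u_r)(u_r)/(2r)=1/(2\lambda_r)$. $\triangle$

**REMARK 1.** - We have $F(t)/(tf(t))=\int_0^1f(st)/f(t)\,ds$. So $(f_2)$ holds whenever $tf'/f$ is non-increasing in $]0,\ell[$. For $p\ge1$ and $q>0$, this covers
$$t^p,\qquad \frac{t^p}{1+t^q},\qquad t^p(1-t^q)_+,\qquad t^pe^{-t},\qquad t^p\log(1+t),\qquad e^{-1/t}.$$
Condition $(f_2)$ also follows from the convexity of $F/f$ in $]0,\ell[$, which is one of the hypotheses of the concavity theorem in [2].

**REMARK 2.** - Condition $(f_2)$ cannot be dropped, even on a disc and for Lipschitzian $f$. For $t\ge0$, take $f(t)=t+A\psi(t)$, where $\psi\ge0$ is smooth, Lipschitzian and positive exactly for $t>1$. Let $e_1$ be the first eigenfunction with maximum $1$.

If the maxima were unique for all $r$, they would depend continuously on $r$ in $C^0(\overline\Omega)$ and tend to $0$ with $r$. Positive solutions bounded by $1$ are multiples of $e_1$. So $u_r$ would be such a multiple for all $r<\|e_1\|^2$. For $r=\frac12\|e_1\|^2$ and large $A$, any fixed positive element of $S_r$ that exceeds $1$ on a set of positive measure gives a larger value of $J$.

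## 3. Two applications

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$.

**THEOREM 2.** - *Assume $(f_1)$ and $(f_2)$, and let $\Omega$ be an oval. Then the pairs $(\lambda,u)$, with $\lambda>0$ and $u$ a positive solution of $(P_\lambda)$, form a single $C^1$ curve $(\lambda_r,u_r)$, $r>0$. The second Dirichlet eigenvalue of $-\Delta-\lambda_rf'(u_r)$ is positive, and the first has the sign of $d\lambda_r/dr$.*

*Suppose also that $f(t)/t$ is strictly increasing in $]0,+\infty[$, with limit $f_\infty\in\,]0,+\infty]$. Then $(P_\lambda)$ has exactly one positive solution if $\lambda>\lambda_1/f_\infty$, and none otherwise.*

PROOF. The curve is given by Theorem 1. By $(iii)$, the quadratic form of the linearized operator is positive on the hyperplane $\{\int_\Omega f(u_r)v=0\}$. So the second eigenvalue is positive.

The function $v=\partial_ru_r$ satisfies
$$-\Delta v-\lambda_rf'(u_r)v=\frac{d\lambda_r}{dr}f(u_r),\qquad \int_\Omega f(u_r)v=\frac1{2\lambda_r}.$$
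It is therefore transversal to the hyperplane and orthogonal to it with respect to the form. The value of the form at $v$ is $(2\lambda_r)^{-1}d\lambda_r/dr$. This gives the sign of the first eigenvalue.

If $f(t)/t$ is strictly increasing, the form is negative at $u_r$. So $\lambda_r$ is strictly decreasing and $\gamma$ is strictly convex. Moreover $f(1)/F(1)>2$, and $(f_2)$ gives $F(t)\le F(1)t^{f(1)/F(1)}$ in $[0,1]$. Hence $\gamma(r)/r\to0$ as $r\to0$.

By monotone convergence, $\gamma(r)/r\to f_\infty/(2\lambda_1)$ as $r\to+\infty$. So $r\to\lambda_r=1/(2\gamma'(r))$ is a bijection onto $]\lambda_1/f_\infty,+\infty[$. $\triangle$

For example, on any oval, the Dirichlet problem for $-\Delta u=\lambda u^3/(1+u^2)$ has exactly one positive solution for each $\lambda>\lambda_1$.

We now write $\gamma_\Omega$ to show the dependence on the domain.

**THEOREM 3.** - *Assume $(f_1)$ and $(f_2)$. Let $\Omega_0,\Omega_1$ be bounded convex plane domains, and put $\Omega_s=(1-s)\Omega_0+s\Omega_1$. Then, for all $r>0$ and $s\in[0,1]$,*
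$$\sqrt{\gamma_{\Omega_s}(r)}\ge(1-s)\sqrt{\gamma_{\Omega_0}(r)}+s\sqrt{\gamma_{\Omega_1}(r)} .$$

PROOF. The number $\gamma_\Omega(r)$ is monotone, translation invariant and $2$-homogeneous in $\Omega$. So it is continuous in $\Omega$, and we may assume that both domains are ovals. Let $h$ be the support function of $\Omega_s$. It is affine in $s$.

Dilate the maximum to a solution of $(P_1)$ on $a(s)\Omega_s$. Let $m$ be its flux and $z$ its derivative in $s$. Put
$$\varphi(s)=\sqrt{\gamma_{\Omega_s}(r)},\qquad \omega=\frac{\int m\dot h\,d\theta}{\int mh\,d\theta},\qquad \eta=\dot h-\omega h .$$
By (19), $\dot\varphi=\omega\varphi$. By (7),
$$\frac{\ddot\varphi}\varphi=\frac{\int\eta Nz\,d\theta}{\int mh\,d\theta}.$$

Let $y=z-(\omega+\dot a/a)d$ and $\psi=y/g$. On the boundary $\psi=a\eta$, so $\int m\psi\,d\theta=0$.

The linear functional $y\to\int f(u)y-\int m\psi\,d\theta$ vanishes at $d$ by (4). It vanishes at $z$ by (9), since $\dot E=0$. Hence $\int f(u)y=0$, and $Q(d,y)=0$ by (8). The proof of Proposition 8 now gives
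$$0\le Q(y,y)=Q(z,y)=-a\int\eta Nz\,d\theta .$$
So $\varphi$ is concave. $\triangle$
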